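# Outliers of complex noise-plus-structure random matrices: location and limiting laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvalues of $M=S+LXR$ without any normality or conditioning hypothesis on the source $S$. The source is bounded up to a term of bounded rank and arbitrary size, and $L,R$ are bounded with bounded inverses. The entries of $\sqrt N X$ are independent copies of a centered variable $x$ with unit variance, finite fourth moment, bounded density and $\mathbb Ex^2=0$.

We prove that an explicit deterministic density predicts smoothed eigenvalue counts up to the logarithm of the count itself, uniformly in $N$. Along subsequences, the plane splits into a set where eigenvalues accumulate and an outlier region where they converge to a point process. Away from a discrete set, this process is locally the zero set of a possibly infinite determinant built from Gaussian analytic functions. In each component of the outlier region, the outliers either converge to the eigenvalues of $S$ or remain random. They remain random exactly when the least singular value of $z-S$ is $O(N^{-1/2})$ at almost every point of the component. This never happens for normal $S$.

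## I. Outliers of noise-plus-structure matrices

A large interacting system is often described by a matrix that is known on average but not in detail. A standard model is

$$M=S+LXR,\tag{1}$$

where $S$ is a fixed source, $X$ is noise, and $L,R$ encode the correlations of the noise. In neuronal networks, for instance, $S$ is the mean connectivity and is typically far from normal [2,3]. A single eigenvalue can decide the stability of such a system. The limiting spectral density does not see single eigenvalues, so one also needs to understand the *outliers*.

Grela and Guhr [1] computed finite-$N$ densities of (1) for Gaussian noise. They found that a normal rank-one source creates an outlier while a nilpotent one does not. They asked about the significance of this normal versus non-normal dichotomy and about universality.

Other non-normal sources produce a third behavior, namely outliers that stay random as $N\to\infty$ [3,5,6]. Ahmadian, Fumarola and Miller [2] argued from examples that these appear where singular values of $L^{-1}(z-S)R^{-1}$ vanish sufficiently fast.

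We turn this prediction into a necessary and sufficient criterion, under assumptions (A1)–(A3) below and along subsequences. We determine where the number of eigenvalues stays bounded, when those eigenvalues are random, and what their law is.

In Sec. II we prove a counting law whose error does not involve $N$. Section III contains the main result, Theorem 3. In Sec. IV we treat normal sources, the rank-one source of [1], and sources with a fixed number of zero modes. We conclude in Sec. V. Two proofs are given in the appendices.

## II. Eigenvalue counts of $M$

All matrices in (1) are $N\times N$ and may depend on $N$ arbitrarily. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the unnormalized Hilbert–Schmidt norm. Constants $c,C>0$ never depend on $N$.

**(A1)** $X=W/\sqrt N$. The entries of $W$ are independent copies of a fixed variable $x$ with $\mathbb Ex=0$, $\mathbb E|x|^2=1$, $\mathbb E|x|^4<\infty$ and $\sup_w\mathbb P(|x-w|\le\varepsilon)\le C\varepsilon$.

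**(A2)** $\|L^{\pm1}\|,\|R^{\pm1}\|\le C$, and $S=S_0+S_1$ with $\|S_0\|\le C$ and $\operatorname{rank}S_1\le C$.

**(A3)** $\mathbb Ex^2=0$.

The last condition in (A1) holds for every bounded density on $\mathbb R$ or $\mathbb C$. Assumption (A3) is needed only from Sec. III on.

Universality of the global density of (1) goes back to [4]. Tao [5] treated outliers for sources of bounded rank, and Han [8] weakened the moment assumption for stable outliers. Bordenave and Capitaine [6] allowed full rank, provided $z-S$ differs from a uniformly invertible matrix by bounded rank. They gave a sufficient condition for stable outliers and obtained Gaussian analytic functions in rank-one situations. Extensions cover polynomials in random matrices [7] and banded Toeplitz sources [9,10].

Several of these works allow discrete entries, which (A1) excludes. On the other hand, (A2) places no restriction on the number or size of the small singular values of $z-S$.

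### A. Generating function

The eigenvalues $m_i$ of $M$ are the zeros of $\det(A(z)-W)$, where

$$A(z)=\sqrt N\,L^{-1}(z-S)R^{-1}.$$

Let $s_1\le\dots\le s_N$ be the singular values of $A$, and let $e_j$ denote the elementary symmetric polynomials of the eigenvalues of a matrix. Distinct minors of $W$ are orthogonal in $L^2$, and those of size $j$ have squared norm $j!$. The part of $\det(A-W)$ of degree $j$ in $W$ therefore has squared norm $w_j=j!\,e_{N-j}(AA^\dagger)$. Hence

$$Z=\mathbb E|\det(A-W)|^2=\sum_{j=0}^Nw_j=\int_0^\infty e^{-t}\det(t+AA^\dagger)\,dt.\tag{2}$$

For diagonal $S,L,R$ this is, up to normalization, the fermionic building block of [1]. We define the *mean degree* and the *annealed density* by

$$d=\frac1Z\sum_jj\,w_j,\qquad \varrho_N(z)=\frac1\pi\,\partial\bar\partial\log Z(z).$$

Neither depends on the law of $x$.

Let $\langle\cdot\rangle$ be the average over the probability density $\omega(t)=Z^{-1}e^{-t}\prod_i(t+s_i^2)$ on $[0,\infty)$. This density is log-concave, and $\langle t\rangle=1+d$. It follows that

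$$\sum_i\frac1{t_0+s_i^2}\le1-\frac1{t_0}\qquad\text{whenever }t_0\ge6(1+d).\tag{3}$$

Indeed, otherwise $(\log\omega)'>-1/t_0$ on $(0,t_0]$. Then $\omega(t+t_0/2)\ge e^{-1/2}\omega(t)$ for $t\le t_0/2$. So $[t_0/2,\infty)$ has mass above $1/3$, and $\langle t\rangle>t_0/6$, a contradiction.

Our basic estimate says that the second moment gives the typical size of the determinant, with an error controlled by $d$ alone.

**Theorem 1.** *Under (A1), for every $N$ and every deterministic $N\times N$ matrix $A$,*

$$\mathbb E\left|\log\frac{|\det(A-W)|^2}{Z}\right|\le C\log(2+d),\tag{4}$$

*where $C$ depends only on the law of $x$.*

The proof is in App. A. The logarithm is necessary: for $A=0$ and complex Gaussian $x$, we have $d=N$ and $\log Z-\mathbb E\log|\det W|^2\sim\frac12\log N$.

Han and Song [12] recently compared determinants with their second moments for general variance profiles, with error $o(N)$. To see individual outliers we need an error that stays bounded.

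### B. Counting law

**Theorem 2.** *Assume (A1) and (A2). Fix $\chi\in C_c^2(\mathbb C)$ with $0\le\chi\le1$, and let $\varphi=\chi^3$. Then for all $N$,*

$$\mathbb E\Big|\sum_i\varphi(m_i)-\int\varphi\varrho_N\,d^2z\Big|\le C_\chi\log\Big(2+\int\varphi\varrho_N\,d^2z\Big).$$

*Proof.* We first show that $\varrho_N\ge0$ and that, on bounded sets,

$$d(z)\le C\,(1+\varrho_N(z)).\tag{5}$$

Put $U_t=\log\det(t+A^\dagger A)$ and $A'=\partial A=\sqrt NL^{-1}R^{-1}$. Differentiating (2) gives

$$\pi\varrho_N=\langle\partial\bar\partial U_t\rangle+\langle|\partial U_t|^2\rangle-|\langle\partial U_t\rangle|^2\ge\langle\partial\bar\partial U_t\rangle,$$

$$\partial\bar\partial U_t=\operatorname{Tr}\big[t(t+A^\dagger A)^{-1}A'^\dagger(t+AA^\dagger)^{-1}A'\big]\ge0.$$

By (A2), all but boundedly many eigenvalues of $A'^\dagger(t+AA^\dagger)^{-1}A'$ exceed $cN/(t+CN)$. Since $0\le t(t+A^\dagger A)^{-1}\le1$,

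$$\partial\bar\partial U_t\ge\frac{cN}{t+CN}\,t\,\partial_tU_t-C.$$

Now $\omega(t)\,t\,\partial_tU_t=Z^{-1}\sum_jjw_j\,t^je^{-t}/j!$. The density $t^je^{-t}/j!$ has mean at most $N+1$. Jensen's inequality therefore gives $\pi\varrho_N\ge cd-C$, which is (5).

The difference in the theorem equals

$$\frac1{4\pi}\int\Delta\varphi\,\log\frac{|\det(A-W)|^2}{Z}\,d^2z.$$

Since $|\Delta\varphi|\le C\chi$, (4) and (5) bound its mean modulus by $C\int\chi\log(2+\varrho_N)$. Where $\chi>0$,

$$\log(2+\varrho_N)\le\log(2+\varphi\varrho_N)+3\log(1/\chi).$$

The function $\chi\log(1/\chi)$ is bounded, and Jensen's inequality on the support of $\chi$ finishes the proof. ∎

## III. Outliers of $M$

Since (A2) does not relate different values of $N$, limits can only be taken along subsequences. Choose one along which $\int_D\varrho_N$ converges in $[0,\infty]$ for every open disc $D$ with rational center and radius. The *outlier region* $\mathcal O$ is the union of the discs with finite limit. Put $\Sigma=\mathbb C\setminus\mathcal O$. Both sets depend only on $S,L,R$.

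For a finite or infinite matrix $Y$, we write $Y^{[n]}$ for its upper left $n\times n$ corner, padded with zeros when needed.

**Theorem 3.** *Assume (A1)–(A3). Along a further subsequence the following hold.*

*(a) In every open set meeting $\Sigma$, the number of eigenvalues of $M$ tends to infinity in probability.*

*(b) The eigenvalues in $\mathcal O$ converge in law to a locally finite point process $\Pi$. There is a deterministic discrete set $\mathcal E\subset\mathcal O$ such that, near each point of $\mathcal O\setminus\mathcal E$, the process $\Pi$ has the law of the zeros of*

$$\mathcal D(z)=\lim_{n\to\infty}\det\Big[1-\big(H+\Xi+\Gamma(z)\big)^{[n]}\,k(z)^{[n]}\Big].\tag{6}$$

*The limit exists in $L^2$, and its ingredients are as follows.*

- *$H$ is a deterministic matrix with finitely many nonzero entries.*
- *$k(z)$ is a deterministic holomorphic family of Hilbert–Schmidt matrices.*
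- *$\Xi$ is the entrywise limit in law of $(u_a^\dagger Wv_b)$, for deterministic orthonormal bases $(u_a),(v_b)$ depending on $N$.*
- *The $\Gamma_{ab}$ are centered complex Gaussian analytic functions, independent of each other and of $\Xi$. Their covariance is $\gamma(z,w)/(1-\gamma(z,w))$, where $\gamma$ is a deterministic kernel with $0<\gamma(z,z)<1$.*

*(c) Every connected component $U$ of $\mathcal O$ is of one of two types.*

- ***Rigid:*** *$\sqrt N\,s_{\min}(z-S)\to\infty$ for all $z\in U\setminus\mathcal E$. Then $\Pi$ is deterministic in $U$ and equals the limit of the eigenvalues of $S$, with multiplicities.*
- ***Random:*** *$\sqrt N\,s_{\min}(z-S)$ is bounded for all but countably many $z\in U$. Then $\Pi$ meets every nonempty open subset of $U$ with positive probability, and almost surely misses any given point of $U\setminus\mathcal E$.*

The entry law enters (6) only through $\Xi$. By the central limit theorem, $\Xi$ is an infinite Ginibre matrix when $\|u_a\|_\infty\|v_b\|_\infty\to0$ for all $a,b$. In that case (6) is universal.

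Part (a) and the tightness in (b) follow from Theorem 2 and Markov's inequality. We prove the rest in three steps, passing to subsequences as needed. Countably many discs suffice, so a diagonal argument gives a single subsequence.

### A. Local reduction

Take a disc $D$ with closure in $\mathcal O$. Choose $h_N$ holomorphic in $D$ so that $2\operatorname{Re}h_N$ is the harmonic extension of $\log Z$ from $\partial D$. Put

$$F_N=e^{-h_N}\det(A-W).$$

Green's formula gives $\mathbb E|F_N|^2\le1$ and $\int_D\big|\log\mathbb E|F_N|^2\big|\le C$. By Montel's theorem, $\mathbb EF_N(z)\overline{F_N(w)}$ converges to a positive semidefinite kernel, which is nonzero by the second bound.

The zeros of this kernel on the diagonal are isolated, by the Cauchy–Schwarz inequality. They form $\mathcal E\cap D$. This set does not depend on the choice of disc, because two normalizations differ by locally bounded harmonic functions.

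The function $d\cdot\mathbb E|F_N|^2$ is a sum of squared moduli of holomorphic functions. Its integral over $D$ is bounded by (5), so it is locally bounded. Thus $d$ is bounded near each $z_0\in D\setminus\mathcal E$, and (3) holds at $z_0$ with a constant $t_0$. In particular,

$$\sum_i\min(1,s_i^{-2})\le t_0+1\qquad\text{at }z_0.\tag{7}$$

Write $A(z_0)=\sum_is_iu_iv_i^\dagger$ and set $H_N=\sum_{s_i<1}(1-s_i)u_iv_i^\dagger$. Then $\|H_N\|\le1$, and its rank $r$ is at most $t_0+1$. For every $z$,

$$\begin{aligned}|\det(A+H_N)|^2+\|\operatorname{adj}(A+H_N)\|_2^2&\le\det\big(1+(A+H_N)(A+H_N)^\dagger\big)\\&\le4^r\det(1+AA^\dagger)\le4^rZ.\end{aligned}$$

For the second inequality, note that $(1+AA^\dagger)^{-1/2}[A+H_N,\ 1]$ differs from a matrix with orthonormal rows by a term of rank $r$ and norm at most one.

At $z_0$, (7) gives the reverse bound

$$|\det(A+H_N)|^2=\prod_i\max(1,s_i^2)\ge e^{-t_0-1}\sum_j\frac{w_j}{j!}\ge cZ,$$

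because the indices $j\le2d$ carry at least half of $Z$.

The holomorphic function $e^{-h_N}\det(A+H_N)$ is therefore bounded above and away from zero on a disc $D_0$ around $z_0$ that does not depend on $N$. On $D_0$, the matrix

$$K(z)=(A(z)+H_N)^{-1}$$

is holomorphic and satisfies $\|K\|_2\le C$. The eigenvalues of $M$ in $D_0$ are the zeros of

$$\Phi(K)=\det\big[1-(H_N+W)K\big].$$

We shrink $D_0$ below without further comment.

Keep $u_1,\dots,u_r$ and $v_1,\dots,v_r$, and complete them to new orthonormal bases by Gram–Schmidt. At stage $n$, adjoin to the $u$'s the top $n$ right singular vectors of each of the first $n$ Taylor coefficients of $K$ at $z_0$. Adjoin the corresponding left singular vectors to the $v$'s. From now on, identify $K$ with $(v_b^\dagger Ku_a)$ and $H_N$ with $(u_a^\dagger H_Nv_b)$.

The $n$-th largest singular value of a matrix $Y$ is at most $\|Y\|_2/\sqrt n$. Hence $\|K-K^{[n]}\|\le\varepsilon_n$, where $\varepsilon_n\to0$ independently of $N$ and $z$.

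Along a subsequence, $H_N\to H$ and $K(z)\to k(z)$ entrywise, with $k$ holomorphic and Hilbert–Schmidt. By the preceding bound, each fixed row and column of $K$ converges in $\ell^2$.

Let $K^\circ$ be $K$ with its first $n_N$ rows and columns set to zero. If $n_N\to\infty$ slowly enough, then uniformly on $D_0$,

$$\|K-K^\circ-k\|_2\to0,\qquad\|K^\circ\|\to0,\qquad H_NK^\circ=K^\circ H_N=0.\tag{8}$$

Define $\gamma(z,w)=\lim\operatorname{Tr}K^\circ(z)K^\circ(w)^\dagger$. The singular values $\sigma_i$ of $K^\circ(z_0)$ tend to zero uniformly and are dominated by those of $K(z_0)$. So (3) gives

$$\gamma(z_0,z_0)=\lim\sum_i\frac{\sigma_i^2}{1+t_0\sigma_i^2}\le1-\frac1{t_0}.$$

We may therefore assume $\|K^\circ\|_2^2\le q<1$ on $D_0$.

By (A2), all but boundedly many singular values of $K$ and of $\partial K=-KA'K$ exceed $cN^{-1/2}$. Taking $n_N=o(N)$, we obtain

$$\gamma(z,z)\ge c,\qquad\partial\bar\partial\,\gamma(z,z)\ge c.\tag{9}$$

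### B. The limiting determinant

The part $K^\circ$ produces only Gaussian terms and a factor without zeros. The next lemma, proved in App. B, makes this precise.

**Lemma 4.** *Assume (A1) and (A3). Let $K^\circ(z)$ be deterministic and holomorphic on a domain. Suppose that $\|K^\circ\|_2^2\le q<1$, that $\sup_z\|K^\circ\|\to0$, and that $\operatorname{Tr}K^\circ(z)K^\circ(w)^\dagger\to\gamma(z,w)$. For deterministic orthonormal bases put*

$$f_N=\det(1-WK^\circ),\qquad(\Xi_N)_{ab}=u_a^\dagger Wv_b,$$

$$(\Gamma_N)_{ab}=u_a^\dagger\big[(1-WK^\circ)^{-1}-1\big]Wv_b.$$

*If $\Xi_N\to\Xi$ in law, then $(f_N,\Xi_N,f_N\Gamma_N)\to(f,\Xi,f\Gamma)$ in law, entrywise and locally uniformly in $z$. Here $f,\Xi,\Gamma$ are independent, $\Gamma$ has the Gaussian law described in Theorem 3, and $f=e^\eta$ for a centered Gaussian analytic function $\eta$.*

We first check that $\Phi$ is stable under truncation. Formula (2) gives, for any matrix $Y$,

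$$\mathbb E|\Phi(Y)|^2=\int_0^\infty e^{-t}\det\big[tY^\dagger Y+(1-H_NY)^\dagger(1-H_NY)\big]dt.$$

Let $Y$ range over a sufficiently small fixed Hilbert–Schmidt ball around $K(z)$. By (8), $Y$ is a bounded matrix of bounded rank plus a matrix of squared Hilbert–Schmidt norm at most $q'<1$. The determinant under the integral is then at most $C(1+t)^Ce^{q't}$.

So $\Phi$ is bounded in $L^2$ on this ball. By Cauchy's estimate it is Lipschitz on the ball of half the radius. Hence

$$\lim_{n\to\infty}\limsup_{N\to\infty}\ \sup_{z}\ \mathbb E\big|\Phi(K)-\Phi(K^\circ+k^{[n]})\big|^2=0.\tag{10}$$

Sylvester's determinant identity and (8) give

$$\Phi(K^\circ+k^{[n]})=f_N\det\big[1-(H_N+\Xi_N+\Gamma_N)^{[n]}k^{[n]}\big].$$

By Lemma 4 these functions converge, jointly in $n$, to $f\mathcal D_n$, where $\mathcal D_n$ is the determinant in (6).

Fatou's lemma, (10) and the independence of $f$ show that $\mathcal D_n$ is Cauchy in $L^2$, uniformly in $z$. Thus $\mathcal D$ exists and is holomorphic, and $\Phi(K)\to f\mathcal D$ in law.

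On $D_0$, both $d$ and $\log(Z/|\det(A+H_N)|^2)$ are bounded. Theorem 1 therefore bounds $\mathbb E\big|\log|\Phi(K(z))|\big|$. Consequently $\mathcal D(z)\ne0$ almost surely for each fixed $z\in D_0$. Since $f$ has no zeros, Hurwitz's theorem proves (b).

### C. Rigid and random components

By (8), $\|K(z)\|\to\|k(z)\|$. Also $|s_1-\|K\|^{-1}|\le1$, and $s_1$ is comparable to $\sqrt Ns_{\min}(z-S)$. The latter quantity therefore tends to infinity if $k(z)=0$, and stays bounded otherwise.

It follows that if $k\equiv0$ on one disc, the same holds on every overlapping disc. Since $U\setminus\mathcal E$ is connected, either $k\equiv0$ on all its discs, or $k$ has isolated zeros on each. These are the two types in (c).

*Rigid case.* Here $H_N=0$ for large $N$, since otherwise $\|K(z_0)\|=1$. So $K=A^{-1}$. With probability tending to one, neither $S$ nor $M$ has eigenvalues in a given compact subset of $U\setminus\mathcal E$.

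Apply Lemma 4 on a small annulus around a point of $\mathcal E$. There,

$$\frac{\det(z-M)}{\det(z-S)}=\det(1-WK)$$

converges in law to $e^\eta$, which has winding number zero. With probability tending to one, $M$ and $S$ have equally many eigenvalues inside the annulus.

*Random case.* Fix $z_1$ with $k(z_1)\ne0$. Such points are dense, so it suffices to find a zero of $\mathcal D$ arbitrarily close to $z_1$ with positive probability.

The nonempty minors of $\Xi_N$ are centered and bounded in $L^2$, so those of $\Xi$ are centered. For large $n$ this gives

$$\mathbb E\big[\mathcal D(z_1)\,\big|\,\Gamma(z_1)^{[n]}\big]=\det\big[1-(H+\Gamma(z_1))^{[n]}k(z_1)^{[n]}\big].$$

The right side is a nonconstant polynomial in nondegenerate Gaussian variables. So $\mathcal D(z_1)$ depends on some $\Gamma_{ab}$.

Determinants are affine in each entry. Hence $\mathcal D=\alpha+\beta\,\Gamma_{ab}$, where $\alpha,\beta$ are holomorphic and independent of $\Gamma_{ab}$, and $\mathbb P(\beta(z_1)\ne0)>0$.

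By (9), $\gamma$ is nonconstant, so the kernel $\gamma+\gamma^2+\cdots$ has rank at least two. The support of the law of $\Gamma_{ab}$ is thus a complex vector space containing a function that is nonzero at $z_1$, and a nontrivial function that vanishes at $z_1$.

Given $\alpha,\beta$ with $\beta(z_1)\ne0$, this support therefore contains a function $\psi$ such that $\alpha+\beta\psi$ has an isolated zero at $z_1$. With positive probability $\Gamma_{ab}$ is uniformly close to $\psi$ near $z_1$. Rouché's theorem then gives the required zero. This proves Theorem 3. ∎

## IV. Particular cases

We keep (A1)–(A3) and the subsequence of Theorem 3.

### A. Normal $S$

**Corollary 5.** *If $S$ is normal, every component of $\mathcal O$ is rigid.*

*Proof.* On a disc $D_0$ as above, interlacing gives $\sum_i(1+s_i^2)^{-1}\le r+\|K\|_2^2\le C$. For normal $S$ with eigenvalues $\lambda_i$, this implies

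$$\sum_i\frac1{1+N|z-\lambda_i|^2}\le C.$$

Integrating over $D_0$ shows that the concentric disc of half the radius contains $O(N/\log N)$ of the $\lambda_i$. For each fixed $C'$, the points within $C'N^{-1/2}$ of these eigenvalues cover an area tending to zero. So $\sqrt N\operatorname{dist}(z,\operatorname{spec}S)$ cannot be bounded for almost every $z\in D_0$. ∎

Random outliers thus require non-normality. If $\|S\|$ is bounded, they are moreover confined to bounded components. Indeed, for large $|z|$ we then have $1\le Z/|\det A|^2\le2$ and $s_{\min}(z-S)\ge1$, so a neighborhood of infinity lies in a rigid component.

### B. Non-normal rank-one $S$

Take the source of [1], $S=\alpha|2\rangle\langle1|$ with $L=R=1$, and let $\alpha$ depend on $N$. Then

$$Z=\int_0^\infty e^{-t}(t+N|z|^2)^{N-2}\big[(t+N|z|^2)^2+N|\alpha|^2t\big]dt.$$

Locally uniformly in $|z|>1$, this is comparable to $(N|z|^2)^N(1+|\alpha|^2/N)$. The exterior of the unit disc therefore lies in $\mathcal O$.

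There, $s_{\min}(z-S)$ is comparable to $1/(1+|\alpha|)$. So the absence of outliers observed in [1] persists exactly as long as $\alpha=o(\sqrt N)$. In particular, a vanishing singular value does not by itself create outliers.

If $\alpha/\sqrt N\to a\ne0$, apply Lemma 4 with $K^\circ=1/(z\sqrt N)$. The outliers converge to the zeros of

$$z^2-a\Big(x+\sum_{j\ge1}g_jz^{-j}\Big),$$

where the $g_j$ are standard complex Gaussians, independent of each other and of $x$. This is the localized counterpart of limits found in [5,6].

### C. Sources with $\kappa$ zero modes

**Corollary 6.** *Let $x$ be complex Gaussian, let $U\subset\mathcal O$ be open, and fix an integer $\kappa\ge1$. Suppose that $s_\kappa\to0$ and $s_{\kappa+1}\to\infty$ almost everywhere in $U$. Then the mean density of $\Pi$ in $U$ is*

$$\rho=\nu+\frac\kappa{4\pi}\,\Delta\log\frac1{1-\gamma},\tag{11}$$

*where $\gamma(z)=\lim\sum_{i>\kappa}s_i^{-2}$ almost everywhere, and $\nu=\lim\frac1{2\pi}\Delta\sum_{i>\kappa}\log s_i$ in the sense of distributions.*

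*Proof.* By interlacing and (8), the first limit exists and equals $\gamma(z,z)$. Let $F$ be a limit in law of the tight sequence $F_N$. Its zeros have the law of $\Pi$. Put $c_N=e^{-2\operatorname{Re}h_N}\prod_{i>\kappa}s_i^2$.

At a fixed $z$, take the Schur complement in the singular bases of $A$ and apply Lemma 4. This gives

$$|F_N|^2/c_N\to|f|^2\,(1-\gamma)^{-\kappa}\,|\det G_\kappa|^2$$

in law, where $G_\kappa$ is a $\kappa\times\kappa$ Ginibre matrix. Since $F(z)\ne0$ almost surely, $c_N$ converges almost everywhere to a positive function $c_\infty$. As $\mathbb E\log|f|=0$,

$$\mathbb E\log|F|^2=\log c_\infty-\kappa\log(1-\gamma)+\text{const}.$$

The functions $\log c_N$ are nonpositive. They are subharmonic because $\prod_{i>\kappa}s_i=\|\wedge^{N-\kappa}A\|$. Hence they also converge in $L^1_{\rm loc}$. Applying $\Delta/4\pi$ proves (11). ∎

Suppose that $\gamma$ extends smoothly across an edge $\{\gamma=1\}$, with $\nabla\gamma\ne0$ there, and that $\nu$ has bounded density nearby. At distance $\delta$ from this edge, (11) gives

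$$\rho\sim\frac{\kappa}{4\pi\delta^2}.$$

The coefficient is quantized and depends on $S,L,R$ only through $\kappa$.

For a single Jordan block with $L=\sigma<1$ and $R=1$, one has $\kappa=1$, $\gamma=\sigma^2/(1-|z|^2)$ and $\nu=2\pi^{-1}(1-|z|^2)^{-2}$. Then (11) agrees with [6, Corollary 1.10].

Now let $S$ consist of a diverging number of Jordan blocks, each of length at least $\log^2N$. The limiting density is still supported on an annulus. However, for $|z|<1$ the number of $s_i$ below one diverges. By (3) and (5), the whole unit disc lies in $\Sigma$. Thus $\Sigma$ can be strictly larger than the support of the limiting density.

## V. Conclusions

Under (A1)–(A3), the single integral (2) decides where the eigenvalues of $S+LXR$ accumulate and where their number stays bounded. In the latter region, the scale $N^{-1/2}$ of the least singular value of $z-S$ separates rigid outliers from random ones. The local laws are of the form (6), and normal sources fall only on the rigid side.

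Three questions are left open. Theorem 1 uses the continuity of the entry law, so discrete noise needs another argument. For real noise we have proved the counting law but not the analogue of (6). Finally, we have not treated the microscopic crossover between the tail $\kappa/(4\pi\delta^2)$ and the bulk.

## Appendix A: Derivation of (4)

We reveal the rows one at a time, as in Girko's method of perpendiculars (see [13]), and follow the conditional second moment.

We use Bonami's inequality in the following form [14]. Let $P$ be a polynomial of degree $n$ in independent copies of $x$ and their conjugates, with each copy occurring at most once in each monomial. Then

$$\|P\|_{L^4}^2\le C^n\sum|\text{coefficients of }P|^2.\tag{12}$$

### 1. One row

Let $\xi$ be a row of independent copies of $x$. For a deterministic row $b$ and matrix $T$, put $\vartheta=\|b-\xi T\|^2$ and $Q=TT^\dagger$. We claim that if $\mathbb E\vartheta=1$, then

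$$0\le-\mathbb E\log\vartheta\le C_0\|Q\|.\tag{13}$$

Write $\tau=\|Q\|\le\operatorname{Tr}Q\le1$. The difference $\vartheta-1$ is the sum of a linear form, an off-diagonal quadratic form, and $\sum_jQ_{jj}(|\xi_j|^2-1)$. Each has variance at most $C\tau$. By (12), the first two have fourth moments at most $C\tau^2$.

In the third term, truncate $|\xi_j|^2$ at a constant level for which its mean is at least $7/8$. This bounds the term from below by $-1/8$ plus a centered sum with fourth moment at most $C\tau^2$. Hence $\mathbb P(\vartheta<1/2)\le C\tau^2$.

Next, every unit vector $e$ satisfies $\sup_w\mathbb P(|\xi e-w|\le\varepsilon)\le C\sqrt\varepsilon$; compare [12, Lemma 2.2]. If some $|e_j|\ge\sqrt\varepsilon$, condition on the other entries and use (A1). Otherwise apply the Berry–Esseen theorem to whichever of $\operatorname{Re}\xi e$ and $\operatorname{Im}\xi e$ has variance at least $1/2$.

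Projecting on the top singular direction of $T$ now gives $\mathbb P(\vartheta\le e^{-s})\le C(e^{-s}/\tau)^{1/4}$. Integrating the smaller of the two tail bounds,

$$\mathbb E[-\log\vartheta;\ \vartheta<1/2]\le C\tau^2\log(2/\tau)\le C\tau.$$

Since $\vartheta-1-\log\vartheta\le(\vartheta-1)^2$ for $\vartheta\ge1/2$, (13) follows.

### 2. Revealing a row of a determinant

Fix $N$. A *state* of size $m\le N$ is a nonzero multiple of $P=\det(Y-W_mV)$. Here $Y$ is a deterministic $m\times m$ matrix, $V$ is a deterministic $N\times m$ isometry, and $W_m$ is an $m\times N$ matrix of independent copies of $x$.

By the Cauchy–Binet formula, (2) holds for $P$ with $A$ replaced by $Y$. Define the loss of a state by

$$g=\log Z-\mathbb E\log|P|^2\ge0.$$

It is unchanged by scalar multiples and vanishes for $m=0$.

Reveal row $i$, and call it $y=Y_i-\xi V$. Almost surely $y\ne0$. Let the columns of $V_1$ be an orthonormal basis of $\ker y$, and let a subscript $(i)$ denote deletion of row $i$. Up to a phase,

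$$P=\|y\|\det\big(Y_{(i)}V_1-W_{(i)}VV_1\big),$$

which is a state of size $m-1$. We mark its quantities by primes.

Since $V_1V_1^\dagger=1-y^\dagger y/\|y\|^2$, the matrix determinant lemma gives

$$Z'=\int_0^\infty e^{-t}\det\big(t+Y_{(i)}Y_{(i)}^\dagger\big)\;y\,t\big(t+Y_{(i)}^\dagger Y_{(i)}\big)^{-1}y^\dagger\,dt.$$

Thus $Z'/Z$ has the form of $\vartheta$ above, with a matrix $Q_i$. Put $p(t)=\det(t+YY^\dagger)$. Then $\sum_i\det(t+Y_{(i)}Y_{(i)}^\dagger)=\partial_tp$, and therefore

$$\sum_i\|Q_i\|\le\frac1Z\int_0^\infty e^{-t}\,\partial_tp\,dt\le1.\tag{14}$$

Moreover, $Z\operatorname{Tr}Q_i$ is the squared $L^2$ norm $I_i$ of the part of $P$ that involves row $i$. Hence $\sum_iI_i=dZ$.

By (13), $g\le C_0\|Q_i\|+\mathbb Eg'$. In particular, every state has $g\le C_0N$.

### 3. Large degree

Fix an integer $\ell\ge4C_0$, and put

$$J=\sum_jj(j-1)\cdots(j-\ell+1)\,w_j,\qquad\Lambda=\log(1+J/Z).$$

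Let $G$ be the supremum of $g-\Lambda$ over all states. Then $0\le G<\infty$. We show that $G$ is bounded independently of $N$.

Suppose that $J\ge Z$, and reveal a uniformly chosen row. A monomial of degree $j$ involves $j$ distinct rows, so its degree drops by one with probability $j/m$. By orthogonality of monomials, $\mathbb EJ'=(1-\ell/m)J$.

By (13), (14) and Jensen's inequality,

$$g\le\frac{C_0}m+\mathbb Eg',\qquad\mathbb E\Lambda'\le\Lambda-\frac\ell{2m}+\frac{C_0}m.$$

Hence $g-\Lambda\le\mathbb E(g'-\Lambda')$. By induction on $m$, the supremum defining $G$ may be restricted to states with $J<Z$.

### 4. Bounded degree

If $J<Z$, then $d\le\ell$. The part $P_0$ of $P$ of degree at most $2\ell$ therefore satisfies $\|P_0\|_{L^2}^2\ge Z/2$. Hölder's inequality and (12) give

$$\|P_0\|_{L^2}^2=\mathbb EP\overline{P_0}\le C\|P\|_{L^{4/3}}\|P_0\|_{L^2}.$$

So $\|P\|_{L^{4/3}}\ge c\sqrt Z$. The Paley–Zygmund argument yields a constant $\theta\in(0,1)$ such that $\mathbb P(|P|^2\ge\theta Z)\ge\theta$.

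Now reveal the rows in a fixed order. The conditional second moments $Z_i$ form a martingale from $Z_0=Z$ to $Z_m=|P|^2$. The corresponding $J_i$ form a supermartingale.

Let $\mathcal B$ be the event that $Z_i<\theta^2Z/2$ for some $i$. Let $\sigma$ be the first such $i$, with $\sigma=m$ off $\mathcal B$. The conditional Markov inequality gives

$$\mathbb P\big(\mathcal B,\ |P|^2\ge\theta Z\big)\le\theta/2.$$

Consequently $\mathbb P(\mathcal B)\le1-\theta/2$.

Let $Q_i$ now denote the matrix at step $i$. Then $\mathbb E[Z_{i-1}\operatorname{Tr}Q_i]=I_i$, and $Z_{i-1}\ge\theta^2Z/2$ for $i\le\sigma$. By (13),

$$\mathbb E\log\frac Z{Z_\sigma}\le C_0\sum_i\mathbb E\big[\mathbf 1_{i\le\sigma}\operatorname{Tr}Q_i\big]\le\frac{2C_0}{\theta^2Z}\sum_iI_i\le\frac{2C_0\ell}{\theta^2}=:C_1.$$

Since $\mathbb E(Z_\sigma+J_\sigma)\le2Z$, we also have $\mathbb E\Lambda_\sigma\le\log2+C_1$.

The remaining loss $g_\sigma$ vanishes off $\mathcal B$ and is at most $G+\Lambda_\sigma$ on $\mathcal B$. Therefore

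$$g=\mathbb E\log\frac Z{Z_\sigma}+\mathbb Eg_\sigma\le2C_1+\log2+(1-\theta/2)\,G.$$

Taking the supremum gives $G\le(4C_1+2\log2)/\theta$.

Finally, moments of a log-concave density are comparable, so $J/Z\le\langle t^\ell\rangle\le C\langle t\rangle^\ell=C(1+d)^\ell$. Thus $g\le C\log(2+d)$. Since $\mathbb E\log_+(|P|^2/Z)\le1$, the left side of (4) is at most $g+2$. ∎

## Appendix B: Proof of Lemma 4

The use of second moments to obtain a limit without zeros follows Bordenave, Chafaï and García-Zelada [11].

Write $K$ for $K^\circ$, and let $\varepsilon=\varepsilon_N\to0$ be a positive upper bound for $\|K\|$. Put $\phi(K)=\det(1-WK)$. Then

$$\mathbb E|\phi(K)|^2=\sum_jj!\,e_j(K^\dagger K)\le\frac1{1-\|K\|_2^2}.$$

The upper bound persists if some entries of $W$ are replaced by zero.

By Cauchy's estimate, the first two derivatives of $\phi$ with respect to $K$ are bounded in $L^2$, in directions of unit Hilbert–Schmidt norm. For $B=v_bu_a^\dagger$, the first derivative is

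$$\phi_B:=D\phi(K)[B]=-f_N\,(\Xi_N+\Gamma_N)_{ab}.$$

These bounds give tightness in $z$. Applied to a slightly dilated $K$, they also show that the parts of $\phi$ and $\phi_B$ of degree $n$ in $W$ decay geometrically in $L^2$, uniformly in $N$. It therefore suffices to consider finitely many degrees, points $z$ and matrices $B$.

**Gaussian entries.** Put

$$p_j=\operatorname{Tr}(WK)^j\quad(j\ge1),\qquad y_j=\operatorname{Tr}\big[(WK)^jWB\big]\quad(j\ge0).$$

In $y_0$ we also allow any $B$ with $\|B\|_2\le1$ and $\operatorname{Tr}KB^\dagger\to0$.

By Wick's formula, a mixed moment of these variables is a sum over pairings of the letters $W$ with the letters $\overline W$. Each pairing contributes a product of factors $\operatorname{Tr}(C_1C_2^\dagger C_3C_4^\dagger\cdots)$, where every $C_i$ is one of the $K$'s or $B$'s. All factors have modulus at most one.

A factor containing a $K$ tends to zero unless it is $\operatorname{Tr}K(z)K(w)^\dagger$. In a surviving pairing, the two neighbors of each $K$ are therefore paired with the two neighbors of a single conjugate $K$. This forces each trace to be paired entirely with one conjugate trace of the same kind and length. There are $j$ such pairings for $p_j$ and one for $y_j$.

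The variables are thus asymptotically jointly complex Gaussian, and different kinds and lengths are independent. The limiting covariances are $j\gamma^j$ for $p_j$, and $\delta_{aa'}\delta_{bb'}\gamma^j$ for $y_j$ with $B=v_bu_a^\dagger$.

The identities

$$\phi=\exp\Big(-\sum_{j\ge1}\frac{p_j}j\Big),\qquad\phi_B=-\phi\sum_{j\ge0}y_j$$

hold degree by degree. The limiting series converge locally uniformly, almost surely, because $\gamma(z,z)\le q$. This proves the Gaussian case, with $\Gamma_{ab}$ the limit of $\sum_{j\ge1}y_j$.

**General entries.** Let $E_{ij}$ be a matrix unit and $\partial_{ij}=\partial/\partial W_{ij}$. Expanding $(1-WK)^{-1}$ once gives the polynomial identity

$$\partial_{ij}\phi=-K_{ji}\,\phi+D\phi(K)[KE_{ij}K].$$

This identity and its derivative in the direction $B$ imply

$$\|\partial_{ij}\phi\|_{L^2}\le C\varepsilon,\qquad\|\partial_{ij}\phi_B+B_{ji}\phi\|_{L^2}\le C\varepsilon.\tag{15}$$

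Let $W'$ be $W$ with zeros at the $O(\varepsilon^{-1/4})$ positions $(i,j)$ where some $|B_{ji}|>\varepsilon^{1/8}$. Restore these entries one at a time and use (15). In $L^2$,

$$\phi(W)=\phi(W')+O(\varepsilon^{3/4}),$$

$$\phi_B(W)=\phi_B(W')-\operatorname{Tr}[(W-W')B]\,\phi(W')+O(\varepsilon^{1/2}).$$

Replacing $W$ by $W'$ therefore changes $f_N$ and $f_N\Gamma_N$ by $o(1)$ in probability. The same is true for Gaussian entries.

By (15), all partial derivatives of the multilinear polynomials $\phi(W')$, $\phi_B(W')$ and $\operatorname{Tr}W'B$ are $O(\varepsilon^{1/8})$ in $L^2$. After truncating the degree, we can apply the invariance principle [14,15].

Explicitly, replace the entries by complex Gaussians one at a time. The first two moments match by (A3). By Taylor's formula and (12), the mean of a test function with bounded third derivatives changes in total by

$$O\Big(\sum_P\sum_{i,j}\|\partial_{ij}P\|_{L^2}^3\Big)=O(\varepsilon^{1/8}),$$

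where $P$ runs over the truncated polynomials.

The variables computed from $W'$ thus have the same limits as in the Gaussian case. There $f$, $\Gamma$ and $\operatorname{Tr}W'B$ are asymptotically independent, since deleting the selected entries of $B$ changes $\operatorname{Tr}KB^\dagger$ by only $O(\varepsilon^{3/4})$. The remaining part $\operatorname{Tr}[(W-W')B]$ of $\Xi_N$ is independent of $W'$. This proves the lemma. ∎

## References

[1] J. Grela and T. Guhr, *Exact spectral densities of complex noise-plus-structure random matrices*, arXiv:1605.01159.

[2] Y. Ahmadian, F. Fumarola and K. D. Miller, *Properties of networks with partially structured and partially random connectivity*, Phys. Rev. E **91**, 012820 (2015).

[3] K. Rajan and L. F. Abbott, *Eigenvalue spectra of random matrices for neural networks*, Phys. Rev. Lett. **97**, 188104 (2006).

[4] T. Tao and V. Vu, with an appendix by M. Krishnapur, *Random matrices: universality of ESDs and the circular law*, Ann. Probab. **38**, 2023 (2010).

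[5] T. Tao, *Outliers in the spectrum of iid matrices with bounded rank perturbations*, arXiv:1012.4818.

[6] C. Bordenave and M. Capitaine, *Outlier eigenvalues for deformed i.i.d. random matrices*, arXiv:1403.6001.

[7] S. Belinschi, C. Bordenave, M. Capitaine and G. Cébron, *Outlier eigenvalues for non-Hermitian polynomials in independent i.i.d. matrices and deterministic matrices*, arXiv:1906.10674.

[8] Y. Han, *Finite rank perturbation of non-Hermitian random matrices: heavy tail and sparse regimes*, arXiv:2407.21543.

[9] A. Basak and O. Zeitouni, *Outliers of random perturbations of Toeplitz matrices with finite symbols*, Probab. Theory Relat. Fields **178**, 771 (2020).

[10] C. Bordenave, F. Chapon and M. Capitaine, *Outliers of perturbations of banded Toeplitz matrices*, preprint (2024).

[11] C. Bordenave, D. Chafaï and D. García-Zelada, *Convergence of the spectral radius of a random matrix through its characteristic polynomial*, Probab. Theory Relat. Fields **182**, 1163 (2022).

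[12] Y. Han and Z. Song, *A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices*, arXiv:2611.25547.

[13] H. H. Nguyen and V. Vu, *Random matrices: law of the determinant*, Ann. Probab. **42**, 146 (2014).

[14] E. Mossel, R. O'Donnell and K. Oleszkiewicz, *Noise stability of functions with low influences: invariance and optimality*, Ann. of Math. **171**, 295 (2010).

[15] V. I. Rotar', *Limit theorems for polylinear forms*, J. Multivariate Anal. **9**, 511 (1979).
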